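# An Exponential Separation between Hindsight Instructions and Rewards for Low-Rank Softmax Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from hindsight instruction, an agent responds to an instruction and a teacher describes what the response accomplished. Misra, Pacchiano and Schapire (2024) obtained regret $\widetilde O(\sqrt{dT\log|\mathcal F|})$ when the teacher's probabilities have rank $d$ and come from a class $\mathcal F$. In that model, one-bit rewards already give the same rate. We study how far this guarantee extends when the *logits* have rank $d$ and lie in $[-1,1]$.

Our main result is a family of such teachers with $K$ responses and rank $O(\log^6K)$. The requested instruction has probability $0.7$ under one hidden response and exactly $1/2$ under all others. With rewards alone, regret therefore stays linear for $\exp(\Omega(d^{1/6}))$ rounds. With hindsight instructions, we show that the original guarantee survives for every class. We also find the limit of improving it. When $d$ and $L=\log|\mathcal F|$ are at least polylogarithmic and the requests are fixed in advance, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{dT\min\{d,L\}}+dL\})$.

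## 1 Introduction

The cost of training an agent depends on how much it learns from each interaction. A person who watches a robot can say whether it did what was asked. With little extra effort, the same person can say what it did instead. Such descriptions are expected to teach much faster than rewards (Nguyen et al., 2021).

Misra et al. (2024) formalized this setting as learning from hindsight instruction (LHI). They proved a lower bound of $\Omega(\sqrt{KT})$ for unstructured teachers with $K$ responses. For teachers of the form $\mathbb P(x\mid y,s)=f^\star(x)^\top g^\star(y,s)$, their algorithm LORIL has regret $\widetilde O(\sqrt{dT\log|\mathcal F|})$.

This rate does not show that descriptions help. The indicator that the description equals the request is a reward whose mean is linear in $g^\star$. Contextual bandit algorithms attain the same rate from that bit alone (Foster et al., 2020; Zhu et al., 2022). The model also requires every inner product to be a valid probability, which Misra et al. identify as a practical difficulty. The usual remedy is to pass the inner products through a softmax.

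We show that this change makes descriptions indispensable. The unstructured hard instances of Misra et al. can be hidden exactly inside softmax teachers of rank $O(\log^6K)$, with all logits in $[-1,1]$. An agent that sees only rewards then faces a $K$-armed bandit. The bound on the logits is the main difficulty, because the usual constructions hide a response behind a saturated or nonsmooth link function. Ours uses the two branches of a square root in the moment generating function of the inverse Gaussian distribution.

We then determine what hindsight instructions can achieve. LORIL keeps its guarantee for all bounded softmax teachers, which completes the separation. A second lower bound shows that its initial phase of about $d\log|\mathcal F|$ rounds cannot be shortened, even with one context and one requested instruction. A bias-corrected algorithm matches our lower bound at longer horizons.

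Earlier work, and the ideas we take from it, are discussed in Section 6.

## 2 Preliminary and Overview

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The letters $c,C$ denote positive universal constants whose values may change. In formal statements, $\widetilde\Theta$ hides powers of $\log(dT)$.

**Interactive Learning from Hindsight Instruction.** The contexts $\mathcal S$, instructions $\mathcal X$ and responses $\mathcal Y$ are finite sets. The horizon is $T\ge2$.

> **Protocol 1** (Misra et al., 2024). In each round $t\in[T]$:
> 1. The agent receives a context $s_t$ and a requested instruction $x_t$.
> 2. The agent chooses $y_t\in\mathcal Y$.
> 3. The teacher draws a label $x'_t\sim\mathbb P(\cdot\mid y_t,s_t)$.

A *hindsight* agent observes $x'_t$. A *reward-only* agent observes only $\mathbf 1\{x'_t=x_t\}$.

**Softmax Teacher Model.** The agent knows a distribution $\mu$ with full support on $\mathcal X$, an embedding $g^\star:\mathcal Y\times\mathcal S\to\mathbb R^d$, and a finite class $\mathcal F$ of maps $\mathcal X\to\mathbb R^d$. We call these data an *instance of rank $d$*. One can think of $\mu$ as a language prior. For $g=g^\star(y,s)$, define

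$$
\mathbb P_f(x\mid y,s)=\mathbb P_f(x\mid g)=\frac{\mu(x)e^{f(x)^\top g}}{\sum_z\mu(z)e^{f(z)^\top g}}.
$$

Two assumptions hold throughout, including in all lower bounds.

**Assumption 1** (Realizability). The teacher is $\mathbb P=\mathbb P_{f^\star}$ for some $f^\star\in\mathcal F$.

**Assumption 2** (Bounded logits). $|f(x)^\top g^\star(y,s)|\le1$ for all $f\in\mathcal F$ and all $x,y,s$.

**Computing Regret.** Both kinds of agent are evaluated by

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_y\mathbb P(x_t\mid y,s_t)-\mathbb P(x_t\mid y_t,s_t)\Big).
$$

The minimax regret of an instance is the least expected regret that an algorithm can guarantee over all $f^\star\in\mathcal F$ and all fixed sequences $(s_t,x_t)$. We write $\mathfrak R_{\rm hind}(d,L,T)$ and $\mathfrak R_{\rm rew}(d,L,T)$ for its supremum, under the two kinds of feedback, over instances with rank at most $d$ and $\log|\mathcal F|\le L$.

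## 3 Lower Bounds for Softmax Teachers

All our hard instances have one context and request the same instruction, called $0$, in every round. Their building block is a mixture of bounded exponentials that is exactly flat away from one point.

**Lemma 1** (Exact needle). Let $n\ge1$ and $K=2^n$. There are positive weights $w_1,\dots,w_n$ summing to one, and vectors $g_0(y),h_\theta(i)$ of dimension at most $2^{37}n^6$, such that for all $y,\theta\in[K]$,

$$
\max_{i\in[n]}|h_\theta(i)^\top g_0(y)|\le1,\qquad
\sum_{i=1}^nw_i\,e^{h_\theta(i)^\top g_0(y)}=\begin{cases}1&y\ne\theta,\\ e^{-1}&y=\theta.\end{cases}
$$

The idea is as follows. A suitable inverse Gaussian variable $\tau$ satisfies

$$
\mathbb E\,e^{\tau\rho(1-\rho)}=e^{\min\{\rho,\,1-\rho\}}\qquad\text{for all }\rho\in\mathbb R.\tag{1}
$$

Let $\rho$ be the correlation between codewords for $y$ and $\theta$. It is small when $y\ne\theta$ and equals $1$ when $y=\theta$. In both cases $\rho(1-\rho)$ is small, so we can multiply it by a large $\tau$ and keep the logits bounded. Yet the two cases lie on different branches of (1). A quadrature argument replaces $\tau$ by a bounded variable with $n$ values, with no error at the small correlations that occur.

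**Theorem 1** (Rewards). For every $K=2^n\ge2$ and every $T$, there is an instance of rank at most $2^{37}n^6$, with $|\mathcal Y|=|\mathcal F|=K$ and $|\mathcal X|=n+2$, on which every reward-only algorithm has

$$
\max_{f^\star\in\mathcal F}\mathbb E\,\mathrm{Reg}(T)\ge\tfrac1{20}\min\{T,\sqrt{KT}\}.
$$

If $T\le K/2$, this holds even when the exact value $\mathbb P(x_t\mid y_t,s_t)$ is revealed after each round.

In this instance, $\mathbb P(0\mid y)=\frac12+\epsilon\mathbf 1\{y=\theta\}$. Merging all other instructions into one gives the worlds in the lower bound of Misra et al. The low-rank structure affects only how the remaining probability is divided, and rewards do not reveal that division.

In terms of the rank, regret stays linear for $\exp(\Omega(d^{1/6}))$ rounds. For instances of this form, the exponent $1/6$ cannot be raised beyond $1/3$.

**Proposition 1.** Suppose $d\ge2$ and there is one context and one requested instruction. For every $\epsilon\in(0,1/2)$, some reward-only algorithm has

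$$
\mathbb E\,\mathrm{Reg}(T)\le\epsilon T+\exp\big(C(d^{1/3}+\log(1/\epsilon))\log d\big).
$$

The needle also limits hindsight agents. If the names of the instructions are scrambled by a key of about $\log|\mathcal F|$ bits, the labels are useless until enough of them have been seen. Using many orthogonal copies of the construction, only one of which is active, multiplies this delay by nearly $d$.

**Theorem 2** (Hindsight instructions). If $d\ge C\log^6T$ and $L\ge C\log(dT)$, then

$$
\mathfrak R_{\rm hind}(d,L,T)\ge c\min\Big\{T,\ \sqrt{dT\min\{d,L/\log d\}}+\frac{dL}{\log^7T}\Big\}.
$$

The square-root term comes from a standard construction. The term $dL$ is the new one. A linear teacher with one requested instruction gives a linear bandit, whose regret is $\widetilde O(d\sqrt T)$ however large $\mathcal F$ is.

Lemma 1 and both theorems are proved in Appendix A. Proposition 1 is proved in Appendix B.4.

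## 4 Provable Learning in the Softmax Setting

**Coordinates.** We may assume that the range of $g^\star$ spans $\mathbb R^d$. From this range, choose a basis of maximum absolute determinant (Awerbuch and Kleinberg, 2008). In these coordinates, Cramer's rule gives $\|g^\star(y,s)\|_\infty\le1$, and Assumption 2 gives $\|f(x)\|_\infty\le1$.

Write $g_\ell=g^\star(y_\ell,s_\ell)$. For a set $\mathcal A$ of past rounds, let

$$
\Sigma(\mathcal A)=\frac1dI+\sum_{\ell\in\mathcal A}g_\ell g_\ell^\top,\qquad
\mathrm{MLE}(\mathcal A)\in\arg\max_{f\in\mathcal F}\sum_{\ell\in\mathcal A}\log\mathbb P_f(x'_\ell\mid g_\ell).
$$

All ties are broken by a fixed order.

**LORIL for Softmax Teachers.** The first algorithm is that of Misra et al., with the softmax likelihood and a different regularizer.

> **Algorithm 1.** Let $\beta=21\sqrt{\log(e|\mathcal F|/\delta)}$. In round $t$, set $\hat f=\mathrm{MLE}([t-1])$ and play a response maximizing
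> $$\mathbb P_{\hat f}(x_t\mid y,s_t)+\beta\,\|g^\star(y,s_t)\|_{\Sigma([t-1])^{-1}}.$$

**Correcting the Bias.** When $\mathcal F$ is large, we can estimate one probability more accurately than the whole teacher. Given a pilot estimate $\hat f$, a separate set $\mathcal B$ of rounds, and a target $g=g^\star(y,s_t)$, define

$$
a(z)=\mathbb P_{\hat f}(x_t\mid g)\big(\mathbf 1\{z=x_t\}-\mathbb P_{\hat f}(z\mid g)\big),\qquad
\phi_\ell(z)=\frac{a(z)}{\mathbb P_{\hat f}(z\mid g_\ell)},
$$

$$
\widetilde P(y)=\mathbb P_{\hat f}(x_t\mid g)+\sum_{\ell\in\mathcal B}c_\ell\,\phi_\ell(x'_\ell),\qquad c_\ell=g^\top\Sigma(\mathcal B)^{-1}g_\ell.\tag{2}
$$

The sum estimates the first-order error of the pilot. To keep its labels independent of its coefficients, we sort the rounds into layers, following Auer (2002).

> **Algorithm 2.** Let $\Gamma=d\log(2dT)$, $\Lambda=\log(T|\mathcal F|)$ and $\epsilon_j=C(2^{-j}\sqrt\Gamma+4^{-j}\Lambda)$. Let $J\ge0$ be the least integer with $4^J\ge T/\Gamma$. Start with empty sets $\mathcal A_j,\mathcal B_j$ for $0\le j\le J$. Partition $[-1,1]^d$ into cubes of side $1/(dT)$.
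>
> In round $t$, form $\mathcal Y_0$ by keeping one response from each cube that contains some $g^\star(y,s_t)$. Then, for $j=0,\dots,J$:
> 1. If some $y\in\mathcal Y_j$ has $\|g^\star(y,s_t)\|_{\Sigma(\mathcal B_j)^{-1}}>2^{-j}$, select it. Add $t$ to $\mathcal A_j$ or $\mathcal B_j$ by a fair coin, play $y$, and end the round.
> 2. Otherwise compute (2) on $\mathcal Y_j$, with $\hat f=\mathrm{MLE}(\mathcal A_0\cup\dots\cup\mathcal A_j)$ and $\mathcal B=\mathcal B_j$. Let $\mathcal Y_{j+1}$ contain the responses whose estimate is within $2\epsilon_j$ of the largest.
>
> If no layer ends the round, play any response in $\mathcal Y_{J+1}$.

**Computational Efficiency.** Both algorithms need maximum likelihood estimation and a search over responses. We make no efficiency claim when $\mathcal Y$ is too large to enumerate.

## 5 Theoretical Analysis

**Theorem 3.** For every instance, even with adaptively chosen $(s_t,x_t)$, Algorithm 1 satisfies with probability at least $1-\delta$

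$$
\mathrm{Reg}(T)\le C\sqrt{dT\log(e|\mathcal F|/\delta)\log(2dT)}.
$$

Consider the instance of Theorem 1 with $T\le K<2T$. Hindsight instructions give regret $\sqrt T\,\mathrm{polylog}\,T$ there, while rewards give at least $T/20$.

**Theorem 4.** For every instance and every fixed sequence $(s_t,x_t)$, Algorithm 2 satisfies

$$
\mathbb E\,\mathrm{Reg}(T)\le Cd\log(2dT)\Big(\sqrt T+\log(T|\mathcal F|)\log T\Big).
$$

Use Theorem 3 with $\delta=1/T$ when $L\le d$, and Theorem 4 otherwise. Together with the lower bounds, this determines both minimax rates.

**Corollary 1.** If $d\ge C\log^6T$ and $L\ge C\log(dT)$, then

$$
\mathfrak R_{\rm rew}(d,L,T)=\Theta(T),\qquad
\mathfrak R_{\rm hind}(d,L,T)=\widetilde\Theta\Big(\min\big\{T,\sqrt{dT\min\{d,L\}}+dL\big\}\Big).
$$

The upper bounds rest on one fact: the squared distance between two *label distributions* is comparable to a quadratic form in $g$. Define

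$$
\Delta_f=f^\star-f-\mathbb E_\mu[f^\star-f],\qquad M_f=\mathbb E_\mu[\Delta_f\Delta_f^\top],\qquad Q_f(g)=g^\top M_fg,
$$

$$
H_f^2(g)=\sum_z\Big(\sqrt{\mathbb P_f(z\mid g)}-\sqrt{\mathbb P(z\mid g)}\Big)^2.
$$

Subscripts $f,g$ on expectations and covariances refer to $\mathbb P_f(\cdot\mid g)$.

**Lemma 2.** For all $f\in\mathcal F$, all $g$ in the range of $g^\star$, and all $\phi:\mathcal X\to[-1,1]$:

- (a) $Q_f(g)\le4e^2H_f^2(g)$.
- (b) $|\mathbb E_{f^\star,g}\phi-\mathbb E_{f,g}\phi|\le e\sqrt{Q_f(g)}$.
- (c) $|\mathbb E_{f^\star,g}\phi-\mathbb E_{f,g}\phi-\mathrm{Cov}_{f,g}(\phi,\Delta_f^\top g)|\le e^2Q_f(g)$.

Maximum likelihood controls $H^2$ at past responses, and hence $Q$ by (a). A quadratic form extrapolates to new responses through the elliptic bonus, so (b) gives Theorem 3. Part (c) bounds the error left by the correction (2), which gives Theorem 4. The details are in Appendix B.

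## 6 Related Work

**Learning using Hindsight Feedback.** The protocol, the regret and the design of Algorithm 1 are due to Misra et al. (2024). Xu et al. (2025) give examples of structured language feedback that is exponentially more useful than rewards. Eldowa et al. (2024) separate outcome feedback from linear bandit feedback when the outcome distributions are known. Our separation lies within one standard model, and its positive half holds for every finite class in that model.

**Multinomial Logistic Bandits.** Amani and Thrampoulidis (2021), Lee et al. (2024) and Boudart et al. (2025) study softmax bandits in which the outcome is observed. Their bounds involve the number of outcomes and an inverse curvature that is large when some outcome is rare. Ours involve neither, and use $\log|\mathcal F|$ instead. Those works also treat large logits, which we do not.

**Lower Bounds for Nonlinear Bandits.** Hiding one action among nearly orthogonal vectors is a familiar technique. It has been used with misspecified linear rewards (Du et al., 2020; Lattimore et al., 2020), with ReLU rewards (K. Dong et al., 2021), and with logistic rewards having large logits (S. Dong et al., 2019; Jun et al., 2021). Chen et al. (2021) use mixtures to flatten a nonlinear reward in adversarial combinatorial bandits, with constants that depend on the size of the chosen subset. To our knowledge, an exact needle of constant height with bounded logits and polylogarithmic rank is new.

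**Techniques.** The quadrature lemma uses a growth estimate for exponential sums in the style of Turán (1984). Estimator (2) is a one-step correction with sample splitting, as in semiparametric statistics (Chernozhukov et al., 2018).

## 7 Conclusion

The guarantee of LORIL extends from low-rank probabilities to bounded low-rank logits. In this setting hindsight instructions give an exponential saving over rewards, and Corollary 1 identifies the best possible regret up to logarithms.

Two questions remain open. With one context and one request, rewards need $\exp(d^{\Theta(1)})$ rounds in the worst case, but we only locate the exponent between $1/6$ and $1/3$. We also do not know whether Theorem 4 holds when requests and contexts adapt to the agent.

## A Lower Bound Proofs

### A.1 The Exact Needle

The inverse Gaussian distribution with mean $1$ and shape $1/2$ has the following density on $(0,\infty)$ and moment generating function (Tweedie, 1957):

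$$
\varphi(\tau)=\frac{e^{-(\tau-1)^2/(4\tau)}}{\sqrt{4\pi\tau^3}},\qquad
\int_0^\infty e^{v\tau}\varphi(\tau)\,d\tau=\exp\Big(\frac{1-\sqrt{1-4v}}2\Big)\quad(v\le\tfrac14).
$$

Taking $v=\rho(1-\rho)$ gives (1).

**Lemma 3** (Bounded quadrature). Let $0=v_1\le\dots\le v_n\le1/8$. There are nodes $\tau_1,\dots,\tau_n\in[0,128n]$ and positive weights $w_i$ summing to one such that

$$
\sum_iw_ie^{v_j\tau_i}=\int_0^\infty e^{v_j\tau}\varphi(\tau)\,d\tau\qquad\text{for all }j\in[n].
$$

*Proof.* We show that if $p(\tau)=\sum_jb_je^{v_j\tau}$ is nonnegative on $[0,128n]$, then $\int p\varphi\ge0$.

This suffices. Since $v_1=0$, such sums include every affine function of $\gamma(\tau)=(e^{v_j\tau})_{j=2}^n$. Hence no hyperplane strictly separates $\int\gamma\varphi$ from the compact convex hull of $\gamma([0,128n])$, so $\int\gamma\varphi$ belongs to that hull. Carathéodory's theorem in $\mathbb R^{n-1}$ gives at most $n$ nodes, and we repeat nodes if necessary.

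Fix $a\in[0,1)$ and set $p_k=p(1+a+k)$. The series $\sum_{k\ge0}p_k\zeta^k$ is a linear combination of the functions $(1-e^{v_j}\zeta)^{-1}$. Therefore

$$
R(\zeta)=\Big(\sum_{k\ge0}p_k\zeta^k\Big)\prod_{j=1}^n(1-e^{v_j}\zeta)
$$

is a polynomial of degree less than $n$. Its coefficients involve only $p_0,\dots,p_{n-1}$, and their absolute values sum to at most $3^n\sum_{k<n}|p_k|$.

The power series of $\prod_j(1-e^{v_j}\zeta)^{-1}$ has nonnegative coefficients. Its value at $\zeta=e^{-3/16}$ is at most $(1-e^{-1/16})^{-n}\le17^n$. As $51<e^4$, we obtain

$$
\sum_{k\ge0}|p_k|e^{-3k/16}\le e^{4n}\sum_{k<n}|p_k|.
$$

Integrating over $a$ gives

$$
\int_1^\infty|p(\tau)|e^{-3\tau/16}\,d\tau\le e^{4n}\int_1^{n+1}p(\tau)\,d\tau.
$$

For $\tau\ge1$ we have $\varphi(\tau)\le e^{-\tau/4}$. On $[1,n+1]$ we have $\varphi\ge\frac14(n+1)^{-3/2}e^{-n/4}\ge e^{-4n}$. Consequently

$$
\int_{128n}^\infty|p|\varphi\le e^{-8n}\int_1^\infty|p(\tau)|e^{-3\tau/16}\,d\tau\le e^{-4n}\int_1^{n+1}p\le\int_0^{128n}p\varphi.
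$$

This proves $\int p\varphi\ge0$. ∎

*Proof of Lemma 1.* Draw $K$ independent uniform words of length $128n^2$ over an alphabet of size $2^{11}n$. Two words agree in at least $n$ positions with probability at most

$$
\binom{128n^2}{n}(2^{11}n)^{-n}\le(e/16)^n<K^{-2}.
$$

By a union bound, we can fix $K$ words such that any two agree in at most $n-1$ positions.

Let $u_y$ be the one-hot encoding of word $y$, scaled to unit length. Its dimension is $2^{18}n^3$. For $y\ne\theta$, the correlation $\rho=u_\theta^\top u_y$ is one of the $n$ numbers $\rho_j=(j-1)/(128n^2)$, $j\in[n]$. All of them lie in $[0,1/(128n)]$.

Apply Lemma 3 with $v_j=\rho_j(1-\rho_j)$, and set

$$
g_0(y)=(u_y,\ u_y\otimes u_y),\qquad h_\theta(i)=\big((\tau_i-1)u_\theta,\ -\tau_i\,u_\theta\otimes u_\theta\big).
$$

The dimension is at most $2^{37}n^6$, and

$$
h_\theta(i)^\top g_0(y)=\tau_i\,\rho(1-\rho)-\rho.
$$

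If $y=\theta$, every logit equals $-1$, so the mixture equals $e^{-1}$. If $y\ne\theta$, then $0\le\tau_i\rho(1-\rho)\le1$, so every logit lies in $[-1,1]$. By Lemma 3 and (1), the mixture then equals $e^{-\rho}e^{\rho}=1$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal Y=[K]$, $g^\star=g_0$ and $\mathcal X=\{0,\dots,n+1\}$. For $a\in(0,1)$, put

$$
\mu(0)=\tfrac12,\qquad\mu(i)=\tfrac{aw_i}2\ \ (i\in[n]),\qquad\mu(n+1)=\tfrac{1-a}2.
$$

For $\theta\in[K]$, let $f_\theta(i)=h_\theta(i)$ on $[n]$, and $f_\theta(0)=f_\theta(n+1)=0$. By Lemma 1, Assumption 2 holds and

$$
\mathbb P_{f_\theta}(0\mid y)=\frac1{2-a(1-e^{-1})\mathbf 1\{y=\theta\}}.
$$

Set $\epsilon=\frac15\min\{1,\sqrt{K/T}\}$. Since $e/(1+e)>0.7$, we can choose $a$ so that this probability equals $\frac12+\epsilon\mathbf 1\{y=\theta\}$.

Compare each world with the one in which all rewards are fair coins. We have

$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\epsilon)\big)\le3\epsilon^2\le K/(8T).
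$$

By the chain rule and Lemma 5, for uniform $\theta$ the agent misses $\theta$ in at least $T/4$ rounds in expectation. Its regret is at least $\epsilon T/4$, as claimed.

Now suppose that $T\le K/2$ and exact values are revealed. Until $\theta$ is played, the law of the observations does not depend on $\theta$. A uniform $\theta$ is therefore never played with probability at least $1-T/K\ge1/2$. The expected regret is at least $T/10$. ∎

### A.3 Proof of Theorem 2

We prove the two terms on separate instances. The larger of the two bounds gives the theorem.

**The term $dL$.** Apply Lemma 1 with $n=\lceil\log_2(16T)\rceil$, so that $K\ge16T$. Put

$$
m=\Big\lfloor\frac d{2^{37}n^6}\Big\rfloor,\qquad q=\Big\lfloor\frac{L-\log(mK)}{2\log K}\Big\rfloor.
$$

The hypotheses give $m\ge1$, $q\ge16$ and $mq\ge c\,dL/\log^7T$.

Let $\mathbb F$ be the field with $K^2$ elements. Choose $\iota:\mathbb F\to[n]$ so that the fraction of elements sent to $i$ is within $K^{-2}$ of $w_i$. The instance is as follows.

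- The instructions are $\{0\}\cup\mathbb F^2$. The measure $\mu$ gives mass $1/2$ to $0$ and is uniform on the rest.
- The responses are $[m]\times[K]$. The vector $g^\star(j,y)$ has $m$ blocks, with $g_0(y)$ in block $j$ and zeros elsewhere.
- A model is indexed by $(j,\theta)\in[m]\times[K]$ and a polynomial $\sigma$ over $\mathbb F$ of degree less than $q$. It has $f(0)=0$. The vector $f(\alpha,\beta)$ has $h_\theta(\iota(\beta-\sigma(\alpha)))$ in block $j$ and zeros elsewhere.

Assumption 2 holds, and $|\mathcal F|\le mK^{2q+1}\le e^L$.

Fix a model $(j,\theta,\sigma)$. A response outside block $j$ produces a label with law $\mu$. For the response $(j,y)$,

$$
\mathbb P(0\mid j,y)=\frac1{1+Z_y},\qquad
\mathbb P(\alpha,\beta\mid j,y)=\frac{e^{h_\theta(\iota(\beta-\sigma(\alpha)))^\top g_0(y)}}{K^4(1+Z_y)},\tag{3}
$$

where $Z_y=K^{-2}\sum_{\gamma\in\mathbb F}e^{h_\theta(\iota(\gamma))^\top g_0(y)}$ does not depend on $\sigma$.

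The number $Z_y$ is within $en/K^2\le1/K$ of the mixture in Lemma 1. Thus $\mathbb P(0\mid j,y)$ is within $1/K$ of $1/2$ when $y\ne\theta$, and within $1/K$ of $e/(1+e)$ when $y=\theta$. Every response other than $(j,\theta)$ has regret at least $1/10$.

Let $T'=\min\{T,\lfloor mq/16\rfloor\}$. Fix the agent's random seed, so that its responses are functions of earlier labels. Call a sequence of $T'$ labels *uninformative for $(j,\theta)$* if:

1. the agent never plays $(j,\theta)$;
2. the agent plays in block $j$ at most $q$ times;
3. the labels in $\mathbb F^2$ have distinct first coordinates.

Suppose first that the labels are independent draws from $\mu$, and that $(j,\theta)$ is uniform and independent of them. The three conditions fail with probabilities at most $T/K$, $T'/(mq)$ and $T^2/K^2$. The sequence is therefore uninformative with probability at least $13/16$.

Now fix $(j,\theta)$ and an uninformative sequence, and average its likelihood over a uniform $\sigma$. By (3), the likelihood depends on $\sigma$ through its values at no more than $q$ distinct points, each appearing in one factor. These values are independent and uniform. Each such factor thus averages to $(1-\mathbb P(0\mid j,y))/K^4$.

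After averaging, every factor is at least $1-2/K$ times the $\mu$-probability of its label. The averaged likelihood is hence at least $(1-2/K)^T\ge7/8$ times the likelihood under $\mu^{\otimes T'}$.

For uniform $(j,\theta,\sigma)$, the actual sequence is therefore uninformative with probability at least $\frac78\cdot\frac{13}{16}>\frac12$. The expected regret is at least $T'/20\ge c\min\{T,dL/\log^7T\}$.

**The square-root term.** We adapt the multi-task construction in Lattimore and Szepesvári (2020, Chapter 24). Now let

$$
m=\min\{\lfloor d/2\rfloor,\lfloor L/\log d\rfloor\},\qquad k=\lfloor d/m\rfloor\ge2,\qquad\eta=\min\{1/m,\sqrt{k/T}\}.
$$

Take $\mathcal X=\{0,1\}$ with uniform $\mu$, and $\mathcal Y=[k]^m$ with one-hot features. For $\theta\in[k]^m$, instruction $0$ has logit $\eta\sum_i\mathbf 1\{y_i=\theta_i\}$ and instruction $1$ has logit zero. The rank is $mk\le d$, and $\log|\mathcal F|\le L$.

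Fix $i$ and the other coordinates of $\theta$, and compare with the world in which term $i$ is deleted. Bernoulli laws whose logits differ by $\eta$ have divergence at most $\eta^2/8\le k/(8T)$. By Lemma 5, for uniform $\theta_i$ the agent gets coordinate $i$ wrong in at least $T/4$ rounds in expectation.

The logistic function has slope at least $1/6$ on $[0,1]$. Summing over $i$, the regret is at least

$$
\frac{m\eta T}{24}\ge\frac1{24}\min\{T,\sqrt{mdT/2}\}.\qquad∎
$$

## B Regret Bounds in the Softmax Setting

Assumption 2 implies

$$
e^{-2}\mu(z)\le\mathbb P_f(z\mid g)\le e^2\mu(z),\tag{4}
$$

and this also holds for convex combinations of members of $\mathcal F$. In the coordinates of Section 4, we have $\|\Delta_f(z)\|_\infty\le4$ and $\operatorname{tr}M_f\le4d$. Also $Q_f\le4$ on the range of $g^\star$. For any set $\mathcal A$ of rounds,

$$
Q_f(g)\le\operatorname{tr}\big(M_f\Sigma(\mathcal A)\big)\,\|g\|^2_{\Sigma(\mathcal A)^{-1}}\le\Big(4+\sum_{\ell\in\mathcal A}Q_f(g_\ell)\Big)\|g\|^2_{\Sigma(\mathcal A)^{-1}}.\tag{5}
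$$

### B.1 Proof of Lemma 2

Let $p,p'$ be the densities of $\mathbb P(\cdot\mid g)$ and $\mathbb P_f(\cdot\mid g)$ with respect to $\mu$. The function $h=\Delta_f^\top g$ has $\mu$-mean zero and differs from $\log(p/p')$ by a constant. So $Q_f(g)\le\mathbb E_\mu\log^2(p/p')$. By (4), $|\log(p/p')|\le2e|\sqrt p-\sqrt{p'}|$, which proves (a).

For $u\in[0,1]$, let $\mathbb E_u$ refer to the model $(1-u)f+uf^\star$ at $g$, and put $\psi(u)=\mathbb E_u\phi$. Then

$$
\psi'(u)=\mathrm{Cov}_u(\phi,h),\qquad\psi''(u)=\mathbb E_u\big[(\phi-\mathbb E_u\phi)(h-\mathbb E_uh)^2\big].
$$

By (4), $\mathrm{Var}_uh\le e^2Q_f(g)$. Hence $|\psi'|\le e\sqrt{Q_f(g)}$ and $|\psi''|\le2e^2Q_f(g)$. Taylor's theorem gives (b) and (c). ∎

The next bound follows the standard likelihood argument (van de Geer, 2000).

**Lemma 4.** Suppose each round's membership in a set $\mathcal A$ is decided before its label is drawn. With probability at least $1-\delta$, at all times the estimate $\hat f=\mathrm{MLE}(\mathcal A)$ satisfies

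$$
\sum_{\ell\in\mathcal A}Q_{\hat f}(g_\ell)\le8e^2\log(|\mathcal F|/\delta).
$$

*Proof.* Fix $f$. The variable $\sqrt{\mathbb P_f(x'_\ell\mid g_\ell)/\mathbb P(x'_\ell\mid g_\ell)}$ has conditional mean $1-H_f^2(g_\ell)/2$. Therefore

$$
\prod_{\ell\in\mathcal A}e^{H_f^2(g_\ell)/2}\sqrt{\frac{\mathbb P_f(x'_\ell\mid g_\ell)}{\mathbb P(x'_\ell\mid g_\ell)}}
$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it never exceeds $|\mathcal F|/\delta$ for any $f$. The likelihood ratio of $\hat f$ is at least one, so $\sum_{\mathcal A}H^2_{\hat f}(g_\ell)\le2\log(|\mathcal F|/\delta)$. Apply Lemma 2(a). ∎

### B.2 Proof of Theorem 3

Write $\Sigma_t=\Sigma([t-1])$. On the event of Lemma 4, inequality (5) and Lemma 2(b) give

$$
|\mathbb P_{\hat f}(x_t\mid g)-\mathbb P(x_t\mid g)|\le\beta\|g\|_{\Sigma_t^{-1}}
$$

in every round and for every response. By the choice of $y_t$, the regret in round $t$ is at most $2\beta\min\{1,\|g_t\|_{\Sigma_t^{-1}}\}$. Cauchy–Schwarz and Lemma 6 bound the total by $2\beta\sqrt{2dT\log(2dT)}$. ∎

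### B.3 Proof of Theorem 4

Assume $T>\Gamma$, since otherwise the bound is trivial. We first show that, with probability at least $1-3/T$, every estimate computed in every layer $j$ has error at most $\epsilon_j$. Write $\mathcal A_{\le j}$ and $\mathcal B_{\le j}$ for the unions over layers $0,\dots,j$.

**Accuracy of the pilot.** A round's layer and response are determined before its coin is tossed. Also $\frac12(e^u+e^{-2u})\le1$ for $u\in[0,1/4]$. So, for fixed $f$ and $j$,

$$
\exp\Big(\frac1{16}\sum_{\ell\in\mathcal B_{\le j}}Q_f(g_\ell)-\frac18\sum_{\ell\in\mathcal A_{\le j}}Q_f(g_\ell)\Big)
$$

is a supermartingale. Apply Ville's inequality with a union bound over $f$ and $j$, and apply Lemma 4 to each $\mathcal A_{\le j}$. With probability at least $1-2/T$, the pilot of each layer $j$ always satisfies

$$
\sum_{\ell\in\mathcal B_{\le j}}Q_{\hat f}(g_\ell)\le C\Lambda.\tag{6}
$$

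Fix an estimate in layer $j$, with target $g$, and write $\Sigma=\Sigma(\mathcal B_j)$. Since the round was not ended, $\|g\|_{\Sigma^{-1}}\le2^{-j}$. By (5) and (6), $Q_{\hat f}(g)\le C4^{-j}\Lambda$.

If $j\ge1$, each $\ell\in\mathcal B_j$ passed through layer $j-1$. Hence $\|g_\ell\|_{\Sigma(\mathcal B_{j-1})^{-1}}\le2^{1-j}$, and this remains true as $\mathcal B_{j-1}$ grows. Again (5) and (6) give $Q_{\hat f}(g_\ell)\le C4^{-j}\Lambda$. For $j=0$ this follows from $Q_{\hat f}\le4$. Combining with (6),

$$
\sum_{\ell\in\mathcal B_j}Q_{\hat f}(g_\ell)^2\le C4^{-j}\Lambda^2.\tag{7}
$$

**Bias.** We have $\sum_za(z)=0$ and $|a(z)|\le\mathbb P_{\hat f}(z\mid g)$. Thus $\mathbb E_{\hat f,g_\ell}\phi_\ell=0$, and $|\phi_\ell|\le e^4$ by (4).

Put $\xi=\sum_za(z)\Delta_{\hat f}(z)$, so that $\|\xi\|_\infty\le4$. Apply Lemma 2(c) to the indicator of $x_t$ at $g$, and to $e^{-4}\phi_\ell$ at $g_\ell$. This gives

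$$
|\mathbb P(x_t\mid g)-\mathbb P_{\hat f}(x_t\mid g)-\xi^\top g|\le CQ_{\hat f}(g),\qquad
|\mathbb E_{f^\star,g_\ell}\phi_\ell-\xi^\top g_\ell|\le CQ_{\hat f}(g_\ell).
$$

The coefficients in (2) satisfy $\sum c_\ell^2\le4^{-j}$ and $\sum c_\ell g_\ell=g-\Sigma^{-1}g/d$. Since $\Sigma\succeq I/d$, we have $|\xi^\top\Sigma^{-1}g|/d\le4\cdot2^{-j}$.

Replace each $\phi_\ell(x'_\ell)$ in (2) by $\mathbb E_{f^\star,g_\ell}\phi_\ell$. By Cauchy–Schwarz and (7), the result differs from $\mathbb P(x_t\mid g)$ by at most

$$
CQ_{\hat f}(g)+4\cdot2^{-j}+C\sum_{\ell\in\mathcal B_j}|c_\ell|Q_{\hat f}(g_\ell)\le C(2^{-j}+4^{-j}\Lambda).
$$

**Noise.** Give each round a separate independent random seed for each set $\mathcal A_i$ or $\mathcal B_i$. Generate its label from the seed of the set it joins.

The sequence $(s_t,x_t)$ is fixed, and step 1 of layer $j$ reads no labels from that layer. By induction on rounds, the coins and the seeds of layers below $j$ determine which rounds reach layer $j$ and their sets $\mathcal Y_j$. They also determine which rounds join $\mathcal A_j$ or $\mathcal B_j$, and with which responses. The pilot depends in addition on the seeds of $\mathcal A_j$.

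Condition on all these variables. The labels in $\mathcal B_j$ are then independent with laws $\mathbb P(\cdot\mid g_\ell)$, while $c_\ell$ and $\phi_\ell$ are fixed. There are at most $T(J+1)(2dT)^d$ estimates in total. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ each is within $C2^{-j}\sqrt\Gamma$ of its conditional mean. This proves the claimed accuracy.

**Regret.** Responses in the same cube have logits within $1/T$, and hence probabilities within $2/T$. Restricting to $\mathcal Y_0$ therefore costs at most $2$ in total.

When all estimates are accurate, the best response in $\mathcal Y_0$ survives every elimination, and every member of $\mathcal Y_{j+1}$ is within $4\epsilon_j$ of it. Since $\epsilon_{j-1}\le4\epsilon_j$ and $\epsilon_0\ge1$, a round ending in layer $j$ costs at most $16\epsilon_j$.

Lemma 6 gives $|\mathcal B_j|\le2\cdot4^j\Gamma$ on every run. The fair coins give $\mathbb E|\mathcal A_j|=\mathbb E|\mathcal B_j|$. Hence

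$$
\mathbb E\,\mathrm{Reg}(T)\le5+C\Gamma\sum_{j=0}^J4^j\epsilon_j+4T\epsilon_J\le C\Gamma\big(\sqrt T+\Lambda\log T\big).\qquad∎
$$

### B.4 Proof of Proposition 1

We use the extrapolation argument of Lattimore et al. (2020). Let $x$ be the requested instruction, and set

$$
U_f(y)=\frac{\mu(x)}{\mathbb P_f(x\mid y)}=\mathbb E_{z\sim\mu}\,e^{(f(z)-f(x))^\top g^\star(y)}\in[e^{-2},e^2].
$$

By Taylor's theorem, $U_f$ is uniformly within $\eta=e^2(2e/k)^k$ of a polynomial in $g^\star(y)$ of degree less than $k$. These polynomials form a space of dimension at most $N=\binom{d+k}k$. Take $k=\lceil C(d^{1/3}+\log(1/\epsilon))\rceil$. Then

$$
\sqrt N\eta\le e^2\big(4e^3(d+k)/k^3\big)^{k/2}\le e^{2-k}.
$$

Let $S$ be the set of responses that Lemma 7 gives for this space. For all $f,f'\in\mathcal F$,

$$
\max_{\mathcal Y}|U_f-U_{f'}|\le4\sqrt N\eta+\sqrt N\max_S|U_f-U_{f'}|.
$$

The difference $|\mathbb P_f(x\mid y)-\mathbb P_{f'}(x\mid y)|$ is within a factor $e^4$ of $\mu(x)|U_f(y)-U_{f'}(y)|$. Therefore

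$$
\max_{y\in\mathcal Y}|\mathbb P_f(x\mid y)-\mathbb P_{f'}(x\mid y)|\le4e^{6-k}+e^8\sqrt N\max_{y\in S}|\mathbb P_f(x\mid y)-\mathbb P_{f'}(x\mid y)|.
$$

Play each response in $S$ for $\lceil CN\epsilon^{-2}\log(N/\epsilon)\rceil$ rounds. Choose the model closest to the empirical rewards in maximum norm on $S$, and play its best response thereafter. By Hoeffding's inequality and the last display, this response is $\epsilon/2$-optimal with probability at least $1-\epsilon/2$. Since $|S|\le N^2$ and $N\le(d+1)^k$, the bound follows. ∎

## C Useful Lemmas

**Lemma 5** (after Auer et al., 2002). Let $k\ge2$, and let $N_1,\dots,N_k\ge0$ be random variables with sum $T$. Suppose the laws $P_0,\dots,P_k$ satisfy $\mathrm{KL}(P_0\|P_a)\le\frac k{8T}\mathbb E_0N_a$ for all $a\in[k]$. Then $\frac1k\sum_a\mathbb E_aN_a\le3T/4$.

*Proof.* Pinsker's inequality gives $\mathbb E_aN_a\le\mathbb E_0N_a+T\sqrt{k\,\mathbb E_0N_a/(16T)}$. Averaging over $a$ and using Jensen's inequality gives at most $T/k+T/4$. ∎

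**Lemma 6** (Abbasi-Yadkori et al., 2011, Lemma 11, specialized). Let $g_1,\dots,g_m\in[-1,1]^d$ with $m\le T$, and let $\Sigma_t=I/d+\sum_{\ell<t}g_\ell g_\ell^\top$. Then

$$
\sum_{t=1}^m\min\{1,\|g_t\|^2_{\Sigma_t^{-1}}\}\le2\log\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le2d\log(1+dT).
$$

**Lemma 7** (Kiefer–Wolfowitz; see Lattimore and Szepesvári, 2020, Theorem 21.1). Let $V$ be a space of real functions on a finite set $\mathcal Y$, of dimension at most $N$. There is a distribution $\pi$, supported on a set $S$ of at most $N^2$ points, such that for every $p\in V$,

$$
\max_{\mathcal Y}p^2\le N\,\mathbb E_\pi p^2\le N\max_Sp^2.
$$
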